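# Certified Lipschitz Networks for Matrix Inversion: Why can't below $n^{1/4}$, and Where can

Claude

*Autonomous unpublished manuscript*

## Abstract

Near the identity, matrix inversion is Lipschitz with a constant independent of the dimension, and networks with a certified Lipschitz bound can approximate every Lipschitz map. We show that such networks nevertheless cannot invert $n\times n$ matrices efficiently. Consider a network of any width and of depth $L$ whose Lipschitz bound $K$ is certified by spectral norms or by the semidefinite program LipSDP. If it improves on the linear approximation of the inverse by a fixed percentage in mean squared error, then $K\log(nL)\ge c\,n^{1/4}$. Conversely, $K=O(n^{1/4})$ suffices at polynomial size. At $K=n^{1/4-\tau}$, the depth required is $\exp(n^{\Theta(\tau)})$. The same lower bound holds for multiplying two matrices. Its proof rests on a fourth-order diffusion on Gaussian space that preserves positivity up to an exponentially small error.

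## 1 Introduction

Neural networks are attractive for matrix inversion because a wide and shallow network runs in parallel. Ji, Wu and Xi (2025) studied this possibility through Lipschitz continuity. They proved that networks with Lipschitz-type growth fail near singular matrices, and they proposed training on regions that avoid those matrices. On one such region, they found that a small trained network had learned little more than the linear approximation of the inverse. If the Lipschitz constant is ignored, networks of polynomial size can go further by emulating the Neumann series (Kutyniok et al., 2022).

Lipschitz continuity gives a usable stability guarantee only when the constant can be bounded. The usual certificates are the product of the spectral norms of the weights and the stronger program LipSDP (Fazlyab et al., 2019). Anil et al. (2019) and Neumayer et al. (2023) studied what norm-constrained networks can express. Goujon (2026) and Murari et al. (2026) recently proved that they approximate all Euclidean Lipschitz maps. On the negative side, Zhang et al. (2022) proved a depth bound linear in the dimension for $\ell_\infty$ networks representing Boolean functions. Huang (2027) proved a depth bound $\Omega(1/\varepsilon)$, at any width, for nearly optimal certified radii with monotone activations. We know of no earlier result showing that multiplication or inversion needs a certified constant of larger order than the true one.

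This paper asks: *on a region where inversion is well conditioned, can a certified network of moderate depth do better than the linear approximation?* Our contributions are as follows.

- We prove that any fixed relative improvement requires $K\log(nL)\ge c\,n^{1/4}$ (Theorem 3.7). Width, skip connections and the choice of 1-Lipschitz activations are unrestricted. A constant $K$ therefore forces depth $\exp(\Omega(n^{1/4}))$.
- We show that the exponent $1/4$ is exact, and we determine the logarithm of the required depth up to a power below this threshold (Theorem 4.3 and Corollary 4.4).
- We reach any fixed accuracy at polynomial size with $K=o(\sqrt n)$ (Theorem 4.5).

## 2 Lipschitz Certificates and the Linear Approximation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The notation $\|\cdot\|_p$ refers to $L^p$ of the standard Gaussian measure $\gamma$, and $u_-=\max(-u,0)$. Throughout, $n\ge2$ and $L\ge1$.

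### 2.1 The Inversion Problem

Fix $0<\rho\le1/4$. Let $W$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries, and put
$$A=I-\rho W,\qquad \Omega=\{\|W\|\le3\}.$$
It is standard that $\mathbb E\|W\|\le2$ and $\mathbb P(\Omega^c)\le e^{-n/2}$ (Vershynin, 2018). On the region $\|A-I\|\le3/4$, condition numbers are at most $7$ and inversion is $16$-Lipschitz. The error of a model $F$ is
$$\operatorname{Err}(F)=\frac1n\,\mathbb E\big[\,|F(A)-A^{-1}|^2\,\mathbf 1_\Omega\big].$$

Let $\operatorname{Inv}_k(A)=\sum_{j=0}^k(I-A)^j$. The linear approximation is $\operatorname{Inv}_1(A)=2I-A$. For random matrices, set $\langle U,V\rangle_{\rm av}=\frac1n\mathbb E\operatorname{tr}(U^\top V)$. Let $P_k$ be the entrywise projection of $W^k$ onto the Hermite polynomials of degree exactly $k$. The $P_k$ are mutually orthogonal.

**Lemma 2.1.** For fixed $k$, as $n\to\infty$,
$$\|P_k\|_{\rm av}\to1,\qquad \langle A^{-1}\mathbf 1_\Omega,P_k\rangle_{\rm av}\to\rho^k,\qquad \operatorname{Err}(\operatorname{Inv}_k)\to\frac{\rho^{2k+2}}{1-\rho^2}.$$
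Moreover, $\|P_k\mathbf 1_{\Omega^c}\|_{\rm av}=O(e^{-n/8})$.

See Appendix A.1 for the proof.

### 2.2 Certified Networks

A network of depth $L$ has finitely many neurons $u$, arranged in $L$ layers. Each neuron computes $h_u=\sigma_u(z_u)$. Here $\sigma_u:\mathbb R\to\mathbb R$ is any 1-Lipschitz function, and $z_u$ is affine in the input $x$ and the neurons of all earlier layers. The output $F$ is affine in $(x,h)$. The size is the number of neurons.

Treat $\dot x$ and $\dot h$ as free variables. Let $\dot z_u$ and $\dot F$ be the linear parts of the above affine maps, evaluated at $(\dot x,\dot h)$.

**Definition 2.2.** The network is *$K$-certified* if there are $\lambda_u\ge0$ such that
$$|\dot F|^2+\sum_u\lambda_u(\dot z_u^2-\dot h_u^2)\le K^2|\dot x|^2\qquad\text{for all }(\dot x,\dot h).\tag{1}$$

Substituting the actual increments between two inputs shows that $F$ is $K$-Lipschitz. Composing with an affine map on either side multiplies $K$ by at most the norm of that map.

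Condition (1) is LipSDP with one multiplier per neuron. An activation with slopes in another bounded interval reduces to our case by subtracting a linear function and rescaling. The definition includes MaxMin networks, orthogonal layers, and the residual and sandwich layers derived from LipSDP (Araujo et al., 2023; Wang and Manchester, 2023).

A *plain network of constant $K$* has no skip connections, and its weight matrices satisfy $\prod_{\ell=1}^{L+1}\|V_\ell\|\le K$. It is $K$-certified: take $\lambda_u=\prod_{j>\ell}\|V_j\|^2$ in layer $\ell$ and telescope. Our lower bounds cover all certified networks, and our constructions are plain.

Without a restriction on $K$, it is easy to beat $\operatorname{Inv}_1$. One layer of $2n^3$ neurons with activation $\min(z^2,4)/4$ computes the quadratic term of $\operatorname{Inv}_2$ exactly on the whole region, because $4xy=(x+y)^2-(x-y)^2$.

## 3 Why can't: Limits of Certified Networks

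The energy of a reversible Markov chain cannot increase under a 1-Lipschitz function. This is the classical contraction property of Beurling and Deny. It holds for vector-valued maps too, so a true Markov chain cannot separate certified networks from general Lipschitz maps. However, certificate (1) uses the property only for one scalar neuron at a time, and for that a weaker form of positivity is enough. We proceed in three steps:

- Subsection 3.1 constructs an almost positive operator that nearly fixes the entries of two matrices but damps their product.
- Subsection 3.2 derives the lower bound for multiplication.
- Subsection 3.3 transfers it to every nonlinear term of the inverse.

### 3.1 An Almost Positive Operator

Let $x=(X,Y)$ be a pair of $n\times n$ matrices with independent standard Gaussian entries, and let $Q=XY/\sqrt n$. Let $N=-\Delta+x\cdot\nabla$, and let $T_t=e^{-tN}$ be the Ornstein–Uhlenbeck semigroup. On polynomials, define
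$$a_{ij}=\frac1{\sqrt n}\sum_k\frac{\partial^2}{\partial X_{ik}\,\partial Y_{kj}},\qquad H=\sum_{i,j}a_{ij}^*a_{ij},$$
with adjoints taken in $L^2(\gamma)$.

The operator $H$ is positive semidefinite. It preserves each eigenspace of $N$, and these eigenspaces are finite-dimensional. It annihilates affine functions. Since $a_{ij}Q_{i'j'}=\delta_{ii'}\delta_{jj'}$ and $a_{ij}^*1=Q_{ij}$, we have $HQ_{ij}=Q_{ij}$.

The first lemma bounds how quickly the flow of $H$ can create negative values.

**Lemma 3.1.** If $f$ is a polynomial and $u=e^{-tH}f$, then
$$\frac d{dt}\|u_-\|_4^4\le\frac3n\,\mathbb E\big[\mathbf 1_{u<0}|\nabla u|^4\big],\qquad \frac d{dt}\|u\|_4^4\le\frac3n\,\mathbb E|\nabla u|^4.$$

*Proof.* Let $\Phi(y)=y_-^4$, which is $C^3$, and let $au$ be the matrix $(a_{ij}u)$. The chain rule gives
$$a\big(\Phi'(u)\big)=\Phi''(u)\,au+n^{-1/2}\Phi'''(u)\,(\nabla_Xu)(\nabla_Yu).$$
The last matrix product has Frobenius norm at most $|\nabla u|^2/2$. Hence
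$$\frac d{dt}\mathbb E\Phi(u)=-\mathbb E\big\langle a(\Phi'(u)),au\big\rangle\le12\,\mathbb E\big[-u_-^2|au|^2+n^{-1/2}u_-|au|\,|\nabla u|^2\big].$$
The inequality $-y^2+yb\le b^2/4$ gives the first claim. Adding the same estimate for $-f$ gives the second. ∎

Two analytic estimates are needed next. They are proved in Appendices A.2 and A.3. Operator norms on $L^4$ are initially taken over polynomials.

**Lemma 3.2.** For a polynomial $w$ and numbers $\delta>0$, $R\ge0$, $c\in\mathbb R$, we have pointwise
$$|\nabla T_\delta w|\le(2\delta)^{-1/2}\Big[R\,T_\delta|w|+e^{-R^2/4}\big(T_\delta(w-c)^2\big)^{1/2}\Big].$$

**Lemma 3.3.** Let $v,\delta>0$.

1. $\|(I-e^{-v^2N^2})T_\delta\|_{4\to4}\le6v^2/\delta^2$.
2. If $v\ge7/\sqrt n$ and $0\le t\le1$, then $\|e^{-tH}e^{-v^2N^2}\|_{4\to4}\le3$.

Fix an integer $r\ge1$, and set
$$\delta=\frac{4000\,r}{\sqrt n},\qquad \psi(\lambda)=1-\big(1-e^{-49\lambda^2/n}\big)^r,\qquad \mathcal S=e^{-H}\psi(N)T_{2r\delta},\qquad \eta=4^{1-r}.$$
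The three factors of $\mathcal S$ commute. Thus $\mathcal S$ is self-adjoint on $L^2(\gamma)$, with $0\preceq\mathcal S\preceq I$ and $\mathcal S1=1$. Lemma 3.3 and the binomial expansion of $\psi$ give, for $0\le t\le1$,
$$\|e^{-tH}\psi(N)\|_{4\to4}\le3\cdot2^r,\qquad \|(I-\psi(N))T_{r\delta}\|_{4\to4}\le16^{-r}.\tag{2}$$

**Theorem 3.4 (Almost Positivity).** For all measurable sets $U$ and $V$,
$$\langle\mathbf 1_U,\mathcal S\mathbf 1_V\rangle\ge-\eta\,\gamma(U)^{3/4}\min\{\gamma(V),\gamma(V^c)\}^{1/4}.$$

*Proof.* Let $g$ be a polynomial, let $c\ge0$, and put $D=\|g-c\|_4$. For $0\le j\le r$, define
$$w_j(t)=e^{-tH}\psi(N)T_{(r+j)\delta}\,g,\qquad \nu_j=\sup_{0\le t\le1}\|w_j(t)_-\|_4.$$
We will show that each extra smoothing step reduces $\nu_j$ by a constant factor, up to a small additive term.

The operators defining $w_j$ fix constants. Hence (2) gives
$$\|w_j(t)-c\|_4\le3\cdot2^rD,\qquad \|w_j(0)_-\|_4\le\|g_-\|_4+16^{-r}D.$$
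In particular, $\nu_0\le3\cdot2^rD$.

We have $w_j=T_\delta w_{j-1}$. At any point where $w_j<0$, therefore,
$$T_\delta|w_{j-1}|=w_j+2T_\delta(w_{j-1})_-\le2T_\delta(w_{j-1})_-.$$
Apply Lemma 3.2 with $R=4\sqrt r$. Since $T_\delta$ contracts every $L^p$,
$$\big\|\mathbf 1_{w_j<0}|\nabla w_j|\big\|_4\le(2\delta)^{-1/2}\big[8\sqrt r\,\nu_{j-1}+3(2e^{-4})^rD\big].$$
Now integrate Lemma 3.1 in time and take fourth roots. Our choice of $\delta$ gives $(3/n)^{1/4}(2\delta)^{-1/2}\le1/(64\sqrt r)$, and $2e^{-4}<1/16$. Thus
$$\nu_j\le\|g_-\|_4+2\cdot16^{-r}D+\tfrac18\nu_{j-1}.$$
Since $\mathcal Sg=w_r(1)$, iterating yields
$$\|(\mathcal Sg)_-\|_4\le2\|g_-\|_4+\eta\|g-c\|_4.$$

By (2) and the density of polynomials, this holds for every $g\in L^4$. Take $g=\mathbf 1_V$ and $c\in\{0,1\}$, and apply Hölder's inequality. ∎

### 3.2 Matrix Multiplication

Define $\mathcal E(f,g)=\langle f,(I-\mathcal S)g\rangle$ and $\mathcal E(f)=\mathcal E(f,f)$. This form is positive semidefinite, and adding constants to its arguments does not change it.

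**Lemma 3.5.** If $z$ is a scalar Lipschitz function of $x$ and $\sigma$ is 1-Lipschitz, then
$$\mathcal E(\sigma(z))\le\mathcal E(z)+32\eta\operatorname{Var}(z).$$

*Proof.* By translation, assume $\mathbb Ez=0$. Put $\chi_s=\mathbf 1_{z>s}-\mathbf 1_{0>s}$. Up to constants, $z\pm\sigma(z)=\int(1\pm\sigma'(s))\chi_s\,ds$. These integrals converge in $L^2$ because $z$ has Gaussian tails. Consequently,
$$\mathcal E(z)-\mathcal E(\sigma(z))=\iint(1+\sigma'(s))(1-\sigma'(t))\,\mathcal E(\chi_s,\chi_t)\,ds\,dt.$$
The weight in this integral lies in $[0,4]$.

For $s<t$, the sets $\{z\le s\}$ and $\{z>t\}$ are disjoint. Hence $\mathcal E(\chi_s,\chi_t)=\langle\mathbf 1_{z\le s},\mathcal S\mathbf 1_{z>t}\rangle$. Apply Theorem 3.4, taking as $U$ the set whose threshold has the larger absolute value. With $\pi(t)=\gamma(|z|\ge t)$, we obtain
$$\mathcal E(\chi_s,\chi_t)\ge-\eta\,\pi(\max\{|s|,|t|\})^{3/4}\,\pi(\min\{|s|,|t|\})^{1/4}.$$
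The integral of this bound over the plane is eight times its integral over $0<s<t$. Put $\varphi(t)=t^2\pi(t)$. By the weighted arithmetic–geometric mean inequality,
$$\iint_{0<s<t}\pi(t)^{3/4}\pi(s)^{1/4}ds\,dt\le\iint_{0<s<t}\frac{3\varphi(t)+\varphi(s)}4\sqrt{\frac st}\,\frac{ds\,dt}{st}=2\int_0^\infty\varphi(t)\frac{dt}t=\mathbb Ez^2.$$
This proves the lemma. ∎

The loss at a neuron is proportional to its variance. This is what removes the width from the next bound.

**Theorem 3.6 (Multiplication).** There is an absolute constant $C$ such that every $K$-certified network $F:\mathbb R^{2n^2}\to\mathbb R^{n\times n}$ of depth $L$ satisfies
$$|\mathbb E\langle F(X,Y),Q\rangle|\le CKn^{7/4}\log(nL).$$
Since $\mathbb E|Q|^2=n^2$, approximating $Q$ with any fixed relative error below $1$ requires $K\log(nL)=\Omega(n^{1/4})$.

*Proof.* Fix a layer $\ell$ and two inputs $x,x'$. In (1), use the actual increments for the input and for the neurons before layer $\ell$. Set all other $\dot h_u$ to zero. Every term on the left is then nonnegative, so
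$$\sum_{u\in\text{layer }\ell}\lambda_u\big(z_u(x)-z_u(x')\big)^2\le K^2|x-x'|^2.$$
Average over independent $x,x'$ and sum over the layers. This gives $\sum_u\lambda_u\operatorname{Var}(z_u)\le2n^2K^2L$.

The difference between the two sides of (1) is a sum of squares of linear forms. Substitute the functions $(x,h(x))$ for the variables, and replace each product by $\mathcal E(\cdot,\cdot)$. Since $\mathcal E$ is positive semidefinite and ignores constants,
$$\sum_{i,j}\mathcal E(F_{ij})+\sum_u\lambda_u\big(\mathcal E(z_u)-\mathcal E(h_u)\big)\le K^2\sum_{k=1}^{2n^2}\mathcal E(x_k).$$
Here $\mathcal E(x_k)=1-\psi(1)e^{-2r\delta}\le49/n+2r\delta$. Lemma 3.5 now gives
$$\sum_{i,j}\mathcal E(F_{ij})\le2n^2K^2\Big(\frac{49}n+\frac{8000r^2}{\sqrt n}+32\eta L\Big).$$
Choose $r=1+\lceil\log_4(nL)\rceil$. The right side is then $O(K^2n^{3/2}\log^2(nL))$.

Each $Q_{ij}$ is a unit eigenvector of $\mathcal S$ with eigenvalue at most $1/e$. Therefore $\mathcal E(F_{ij})\ge(1-1/e)(\mathbb EF_{ij}Q_{ij})^2$. The Cauchy–Schwarz inequality over the $n^2$ entries finishes the proof. ∎

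### 3.3 Matrix Inversion

**Theorem 3.7 (Inversion).** For every $\rho\in(0,1/4]$ and $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a $K$-certified network $F$ of depth $L$ satisfies
$$\operatorname{Err}(F)\le(1-\varepsilon)\operatorname{Err}(\operatorname{Inv}_1),\tag{3}$$
then
$$K\log(nL)\ge c\,n^{1/4}.$$

*Proof.* We may assume $K\le n^{1/4}$. Put $\kappa=Kn^{-1/4}\log(nL)$.

Fix $k\ge2$, and write $W=k^{-1/2}(W_1+\dots+W_k)$ with independent copies $W_i$. Each entry of $W_1\cdots W_k$ is a sum of Wick products of degree $k$. Gaussian conditional expectation acts on a Wick product by projecting each factor (Janson, 1997, Chapter 4). As $\mathbb E[W_i\mid W]=k^{-1/2}W$, we get
$$\mathbb E[W_1\cdots W_k\mid W]=k^{-k/2}P_k.$$
Let $M=W_3\cdots W_k$, with $M=I$ if $k=2$, and let $(X,Y)=\sqrt n\,(W_1,W_2)$. Then
$$\langle F,P_k\rangle_{\rm av}=k^{k/2}n^{-3/2}\,\mathbb E\langle F(A)M^\top,Q\rangle.$$
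Conditionally on $W_3,\dots,W_k$, the map $(X,Y)\mapsto F(A)M^\top$ is a $(K\|M\|/\sqrt n)$-certified network of depth $L$. Also $\mathbb E\|M\|\le2^{k-2}$. Theorem 3.6 gives
$$|\langle F,P_k\rangle_{\rm av}|\le C\,2^kk^{k/2}\kappa.\tag{4}$$

Next we restrict to $\Omega$. The Lipschitz bound gives $\|F-\mathbb EF\|_{\rm av}\le K$, and (3) gives $\|F\mathbf 1_\Omega\|_{\rm av}=O(1)$. Hence $\|F\|_{\rm av}=O(n^{1/4})$. By Lemma 2.1, inserting $\mathbf 1_\Omega$ in (4) changes its left side by $o(1)$, uniformly in $F$.

Choose $J$ such that $b=\sum_{k=2}^J\rho^{2k}\ge(1-\varepsilon/2)\rho^4/(1-\rho^2)$. Put $P=\sum_{k=2}^J\rho^kP_k$. Lemma 2.1 and (4) give $\|P\|_{\rm av}=\sqrt b+o(1)$ and
$$\operatorname{Err}(F)^{1/2}\|P\|_{\rm av}\ge\langle(A^{-1}-F)\mathbf 1_\Omega,P\rangle_{\rm av}\ge b-C_J\kappa-o(1).$$
On the other hand, (3) gives $\operatorname{Err}(F)\le(1-\varepsilon)\rho^4/(1-\rho^2)+o(1)$. For large $n$, these inequalities bound $\kappa$ below by a positive constant. ∎

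## 4 Where can: Networks That Reach the Threshold

### 4.1 Building Blocks

Replacing an activation $\sigma$ by $\sigma(c\,\cdot)/c$ lets us redistribute norms among the layers of a plain network. Identity activations let us pad its depth. Constants therefore multiply under composition, and networks run side by side on separate inputs have the maximum of their constants.

Constants also add under sums. Given networks $F_i$ of constants $K_i>0$, put $K=\sum K_i$ and $t_i=\sqrt{K_i/K}$. Each map $u\mapsto F_i(u/t_i)/t_i$ has constant $K$. Run these maps side by side between the norm-one maps $x\mapsto(t_ix)_i$ and $(y_i)\mapsto\sum t_iy_i$.

We also need universality with a size bound. The qualitative statement is due to Goujon (2026) and Murari et al. (2026). Appendix A.4 proves the following form.

**Lemma 4.1.** Let $f$ be a vector-valued $\Lambda$-Lipschitz map on a subset of $\mathbb R^d$ of diameter at most $D$, and let $0<\varepsilon\le1$. Some plain network of constant $(1+\varepsilon)\Lambda$ and size $(2/\varepsilon)^{O(d)}$ approximates $f$ uniformly within $\varepsilon\Lambda D$.

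### 4.2 A Certified Multiplier

Fix $1\le m\le n$ and put $p=\lceil n/m\rceil$. After padding with zeros, view a matrix as a $p\times p$ array of $m\times m$ blocks. Let $\operatorname{clip}_B$ truncate the singular values of each block at $B$. This is a Euclidean projection onto a convex set.

The construction uses the energy-conserving coupling familiar from three-wave interactions. The register that accumulates the product acts back on its two factors. This feedback cancels the terms that would otherwise expand distances.

**Lemma 4.2.** For large $n$, there is $c_*\in[0.4,1]$, depending only on $n$, with the following property. Let $1/n\le\beta\le1$ and $B=1/(\beta p)$. Some plain network $\operatorname{Mult}_\beta$ of constant $e^3$ and size $n^{O(m^2)}$ satisfies
$$\big|\operatorname{Mult}_\beta(X,Y)-\operatorname{clip}_B(c_*\beta XY)\big|\le e^3\beta^2(\|X\|+\|Y\|)\,|XY|+n^{-2}$$
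whenever $\|X\|,\|Y\|\le n$.

*Proof.* Consider the convex set of block triples $\mathcal B=\{(x,y,s):\|x\|,\|y\|\le n,\ \|s\|\le B\}$. On it, define
$$v(x,y,s)=\big(-x/p-\beta sy^\top,\ -y/p-\beta x^\top s,\ \beta xy\big).$$
For a direction $\xi=(\dot x,\dot y,\dot s)$, all terms containing $\dot s$ cancel in
$$\langle\xi,Dv\,\xi\rangle=-\frac{|\dot x|^2+|\dot y|^2}p-2\beta\langle s,\dot x\dot y\rangle.$$
This is nonpositive, because $|\langle s,\dot x\dot y\rangle|\le B|\dot x||\dot y|$. Also $\|Dv\|\le7n$. Put $T=100n^4$ and $\tau=1/T$. Then $\mathrm{id}+p\tau v$ is $(1+\tau)$-Lipschitz on $\mathcal B$.

For each residue $l$ modulo $p$, the triples $(X_{ik},Y_{kj},S_{ij})$ with $k\equiv i+j+l$ partition the blocks of $(X,Y,S)$. Apply $\mathrm{id}+p\tau v$ to every triple of this partition, and average over $l$. The result is the map
$$(X,Y,S)\mapsto\big((1-\tau)X-\tau\beta SY^\top,\ (1-\tau)Y-\tau\beta X^\top S,\ S+\tau\beta XY\big).$$
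Let $\Psi$ be this map followed by projection of each triple of one partition onto $\mathcal B$.

Apply Lemma 4.1 with $\varepsilon=n^{-20}$ twice: to $\mathrm{id}+p\tau v$ on $\mathcal B$, and to the projection on a ball of radius $n^3$. Both maps have input dimension $3m^2$. We obtain a plain network $\widetilde\Psi$ of constant $(1+\tau)^3$ and size $n^{O(m^2)}$. It is within $O(n^{-16})$ of $\Psi$ whenever all input triples lie in $\mathcal B$.

Put $c_t=\tau\sum_{i<t}(1-\tau)^{2i}$ and
$$\omega_t=\big((1-\tau)^tX,\ (1-\tau)^tY,\ \operatorname{clip}_B(c_t\beta XY)\big).$$
The triples of $\omega_t$ lie in $\mathcal B$. The third components of $\Psi(\omega_t)$ and $\omega_{t+1}$ agree, because all increments of a block have the same singular vectors. Since projections are nonexpansive, the first two components give
$$|\Psi(\omega_t)-\omega_{t+1}|\le\tau\beta^2(\|X\|+\|Y\|)\,|XY|.$$

Let $\operatorname{Mult}_\beta(X,Y)$ be the third component after $T$ iterations of $\widetilde\Psi$ from $(X,Y,0)$. Each one-step error is amplified by at most $(1+\tau)^{3T}\le e^3$. Summing these errors proves the lemma, with $c_*=c_T\in[0.4,1]$. ∎

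### 4.3 Comparison with the Linear Approximation

Let $O$ be a uniformly random orthogonal matrix, and let $M$ be fixed. A standard net argument on the sphere (Vershynin, 2018) shows that each block satisfies
$$\mathbb P\Big(\|(OM)_{ij}\|>\|M\|\big(C\sqrt{m/n}+t\big)\Big)\le2e^{-cnt^2}.\tag{5}$$
Below, the network recovers $W=(I-A)/\rho$ by an affine map.

**Theorem 4.3 (Quadratic Term).** Fix $\varepsilon>0$. For all large $n$ and every $1\le m\le n$, there is a plain network $F$ of constant $C_{\rho,\varepsilon}(n/m)^{1/4}$ and size $n^{O(m^2)}$ with
$$\operatorname{Err}(F)\le(\rho^2+\varepsilon)\operatorname{Err}(\operatorname{Inv}_1).$$
In particular, $m=1$ gives constant $O(n^{1/4})$ at polynomial size.

*Proof.* Fix a large $b$, put $\beta=(b\sqrt p)^{-1/2}$, and define
$$F(A)=2I-A+\frac{\rho^2}{c_*\beta}\,O^\top\operatorname{Mult}_\beta(OW,W).$$
Its constant is $O(\sqrt b\,p^{1/4})$. On $\Omega$, Lemma 4.2 gives
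$$|F(A)-\operatorname{Inv}_2(A)|\le C\beta\sqrt n+o(1)+\big|\operatorname{clip}_{B'}(OW^2)-OW^2\big|,$$
where $B'=B/(c_*\beta)\ge b/\sqrt p$.

Clipping a block $s$ contributes at most $m\|s\|^4/B'^2$ to the square of the last term. By (5), $\mathbb E_O\|s\|^4\le C/p^2$ on $\Omega$. Summing over the $p^2$ blocks bounds the expected square by $Cn/b^2$. Some fixed $O$ therefore achieves
$$\operatorname{Err}(F)^{1/2}\le\operatorname{Err}(\operatorname{Inv}_2)^{1/2}+Cb^{-1/2}+o(1).$$
Choose $b$ large and apply Lemma 2.1. ∎

**Corollary 4.4 (Depth and Certificate).** Fix $0<\varepsilon<1-\rho^2$. Let $L(n,K)$ be the least depth of a $K$-certified network satisfying (3). There are $c,C>0$ such that, for large $n$ and $C\le K\le n^{1/4}$,
$$c\,\frac{n^{1/4}}K-\log n\ \le\ \log L(n,K)\ \le\ C\Big(\frac{n^{1/4}}K\Big)^8\log n.$$

*Proof.* The lower bound is Theorem 3.7. For the upper bound, use Theorem 4.3 with $m=\lceil C'n/K^4\rceil$ and a suitable constant $C'$. ∎

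**Theorem 4.5 (Any Fixed Accuracy).** For each fixed $k\ge2$, there are plain networks $F$ of polynomial size and constant $O(n^{1/2-2^{-k}}\log n)$ with
$$\operatorname{Err}(F)\le\frac{\rho^{2k+2}}{1-\rho^2}+o(1).$$

*Proof.* Take $m=1$. Implicit constants may depend on $k$ and $\rho$. Let $\Omega'\subset\Omega$ be the event that all entries of $OW,\dots,OW^k$ have modulus at most $(\log n)/\sqrt n$. By (5), some fixed $O$ satisfies $\mathbb P(\Omega\setminus\Omega')\le n^{-10}$ for large $n$.

Put $\zeta=1/(\sqrt n\log n)$, $\alpha_1=1$ and $X_1=OW$. Define recursively
$$\beta_j=\sqrt{\zeta/\alpha_j},\qquad \alpha_{j+1}=c_*\beta_j\alpha_j,\qquad X_{j+1}=\operatorname{Mult}_{\beta_j}(X_j,W).$$
Then $\alpha_j=\Theta(\zeta^{1-2^{1-j}})$. In particular, $\beta_j\in[1/n,1]$ for large $n$, and $\zeta/\alpha_j\to0$.

We claim that $|X_j-\alpha_jOW^j|=O(\zeta\sqrt n)$ on $\Omega'$. Assume this for $j$. Then $\|X_j\|=O(1)$ and $|X_jW|=O(\alpha_j\sqrt n)$. The error in Lemma 4.2 is thus $O(\beta_j^2\alpha_j\sqrt n)=O(\zeta\sqrt n)$. The entries of $\alpha_{j+1}OW^{j+1}$ have modulus at most $1/(\beta_jn)$, so clipping fixes this matrix. Since clipping is nonexpansive, the claim follows for $j+1$.

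The network $F=I+\sum_{j=1}^k\rho^jO^\top X_j/\alpha_j$ has constant $O(1/\alpha_k)$. It is within $o(\sqrt n)$ of $\operatorname{Inv}_k$ on $\Omega'$. On the rest of $\Omega$, its Lipschitz bound limits the error to $O(n)$. Lemma 2.1 completes the proof. ∎

## 5 Discussion and Conclusions

### 5.1 Limitations

The lower bound is asymptotic and uses Gaussian perturbations of the identity. It does not conflict with the gains over the linear approximation that Ji et al. (2025) measured for $n=2$. It does not cover attention, product gates, or certificates stronger than (1).

At polynomial depth, a factor $\log n$ separates our bounds on $K$. For the terms of degree $k\ge3$, we place the exponent of $K$ only between $1/4$ and $1/2-2^{-k}$. The constructions are too large for practical use, and we make no claim about training.

### 5.2 Conclusions and future work

Avoiding singular matrices makes inversion a Lipschitz problem, but it does not make it accessible to certified networks. At polynomial depth and with $K=o(n^{1/4}/\log n)$, the linear approximation is asymptotically optimal, however wide the network is. At $K=O(n^{1/4})$, it can be beaten. The next questions are the exact exponents for the higher Neumann terms, and whether layers that act on whole matrices can be certified at practical cost.

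## A Supplement proofs

### A.1 Proof of Lemma 2.1

We use the known limit $\|W^k\|_{\rm av}\to1$, which is the first Fuss–Catalan moment (Alexeev et al., 2010).

Expand $(W^k)_{ij}$ as a sum over directed walks. A walk with $k+1$ distinct vertices gives a multilinear monomial of Hermite degree $k$. This monomial is orthogonal to that of every other walk of length $k$. Hence
$$\frac{n(n-1)\cdots(n-k)}{n^{k+1}}\le\|P_k\|_{\rm av}^2\le\|W^k\|_{\rm av}^2.$$
It follows that $\|P_k\|_{\rm av}\to1$ and $\|W^k-P_k\|_{\rm av}\to0$.

A Gaussian polynomial of degree $k$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$. Hölder's inequality then gives $\|P_k\mathbf 1_{\Omega^c}\|_{\rm av}=O(e^{-n/8})$. Thus the matrices $W^k\mathbf 1_\Omega$ are asymptotically orthonormal.

The remaining limits follow from $A^{-1}\mathbf 1_\Omega=\sum_j\rho^jW^j\mathbf 1_\Omega$. The $j$th term has norm at most $(3/4)^j$ for every $n$, so limits may be taken term by term. ∎

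### A.2 Proof of Lemma 3.2

Let $\xi$ be standard Gaussian and put $x'=e^{-\delta}x+\sqrt{1-e^{-2\delta}}\,\xi$. For a unit vector $\theta$, Mehler's formula gives
$$\partial_\theta T_\delta w(x)=(e^{2\delta}-1)^{-1/2}\,\mathbb E[w(x')\langle\xi,\theta\rangle].$$
Split $\langle\xi,\theta\rangle$ into its clipping to $[-R,R]$ and a remainder. The clipped part contributes at most $R\,T_\delta|w|$ to the expectation.

The remainder has mean zero, so we may replace $w$ by $w-c$ in its contribution. Its second moment is
$$\frac2{\sqrt{2\pi}}\int_0^\infty y^2e^{-(y+R)^2/2}\,dy\le e^{-R^2/2}.$$
The Cauchy–Schwarz inequality and $e^{2\delta}-1\ge2\delta$ finish the proof. ∎

### A.3 Proof of Lemma 3.3

**Complex time.** The operator $T_z$ contracts complex $L^4$ when $|\arg z|\le\pi/3$ (Epperson, 1989). Indeed, for a polynomial $f$ and $u=T_{te^{i\theta}}f$, integration by parts gives
$$\frac d{dt}\mathbb E|u|^4=-4\operatorname{Re}\Big(e^{i\theta}\,\mathbb E\big[2|u|^2|\nabla u|^2+\bar u^2\,\nabla u\cdot\nabla u\big]\Big)\le-4(2\cos\theta-1)\,\mathbb E|u|^2|\nabla u|^2.$$

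For $\tau,\lambda\ge0$, we have the Gaussian integral
$$e^{\tau\lambda-v^2\lambda^2}=\frac1{2i\sqrt\pi\,v}\int_{i\mathbb R}e^{(z+\tau)^2/(4v^2)}e^{-z\lambda}\,dz.$$
Move the contour to the rays $z=ye^{\pm i\pi/3}$, $y\ge0$. The integrand has Gaussian decay in the sectors crossed. On the rays, $\operatorname{Re}(z+\tau)^2\le2\tau^2-y^2/4$. Substituting $N$ for $\lambda$ gives
$$\|e^{\tau N-v^2N^2}\|_{4\to4}\le2e^{\tau^2/(2v^2)}.\tag{6}$$

**Part 1.** Cauchy's estimate on the disc of radius $\delta\sqrt3/2$ about $\delta$ gives $\|N^2T_\delta\|_{4\to4}\le8/(3\delta^2)$. Combine this with (6) at $\tau=0$ and the identity
$$I-e^{-v^2N^2}=\int_0^{v^2}N^2e^{-yN^2}\,dy.$$

**Part 2.** Fix a polynomial $f$. For $j\ge0$, put
$$u_j(t)=e^{v\sqrt j\,N}e^{-tH}e^{-v^2N^2}f,\qquad y_j(t)=\|u_j(t)\|_4^4.$$
By (6), $y_j(0)\le16e^{2j}\|f\|_4^4$.

We have $u_{j-1}=T_{\delta_j}u_j$ with $\delta_j=v(\sqrt j-\sqrt{j-1})\ge v/(2\sqrt j)$. Apply Lemma 3.1, and then Lemma 3.2 with $R=c=0$. This gives
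$$y_{j-1}'\le\frac3n(2\delta_j)^{-2}y_j\le\frac{3j}{49}\,y_j.$$
Integrate repeatedly. The factorials cancel against the volumes of the time simplices, so for $t\le1$,
$$y_0(t)\le\sum_{j<J}\Big(\frac3{49}\Big)^jy_j(0)+\Big(\frac3{49}\Big)^J\sup_{[0,1]}y_J.$$
Since $f$ is a fixed polynomial, $\sup y_J\le e^{O_f(\sqrt J)}$. The last term therefore vanishes as $J\to\infty$. Finally, $3e^2/49<1/2$, so $y_0(t)\le32\|f\|_4^4\le3^4\|f\|_4^4$. ∎

### A.4 Proof of Lemma 4.1

As in Goujon (2026), we move a finite sample to its targets in small steps. The linear interpolation of squared distances is classical; see Alexander (1985).

It suffices to interpolate $f$ on a maximal $(\varepsilon D/3)$-separated set $x_1,\dots,x_q$, where $q\le(1+6/\varepsilon)^d$. Rescale so that $\Lambda=1$ and all mutual distances lie in $[1,3/\varepsilon]$. Put $y_i=f(x_i)$.

**Lifting.** Define
$$b_i(x)=\operatorname{ReLU}\Big(1-\sum_{j\ne i}\operatorname{ReLU}\frac{\langle x-x_i,x_j-x_i\rangle}{|x_j-x_i|^2}\Big).$$
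The map $b=(b_i)$ is a plain network of constant $q^{3/2}$, and $b(x_i)=e_i$. Put $\theta=\varepsilon q^{-3/2}$. The network $x\mapsto(x,\theta b(x))$ has constant $1+\varepsilon$ and sends $x_i$ to $(x_i,\theta e_i)\in\mathbb R^{d+q}$.

**A path of distances.** For $0\le t\le1$, let $D_t$ have zero diagonal and off-diagonal entries
$$D_t(i,j)=(1-t)|x_i-x_j|^2+t|y_i-y_j|^2+2\theta^2.$$
These entries are nonincreasing in $t$. Whenever $\sum c_i=0$, we have $-c^\top D_tc\ge2\theta^2|c|^2$.

This expression stays nonnegative if the off-diagonal entries are perturbed symmetrically by at most $\theta^2/q$. By Schoenberg's criterion, each such perturbation is still the squared distance matrix of $q$ points in $\mathbb R^{q-1}$. We can therefore pass from $D_0$ to $D_1$ through squared distance matrices, lowering one distance at a time. At most $q^2\lceil9q/(\varepsilon\theta)^2\rceil$ moves are needed.

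**One layer per move.** Let $v_1,\dots,v_q$ be the current points, and suppose that the distance between $v_i$ and $v_j$ is to be lowered. Realize the new distances with all $v_l$, $l\ne i$, unchanged. Call the remaining point $v_i'$.

The perpendicular bisector of $v_i$ and $v_i'$ contains every $v_l$ with $l\ne i,j$. The point $v_j$ lies on the side of $v_i'$. Folding the other side across this hyperplane sends $v_i$ to $v_i'$ and fixes the remaining points. In suitable orthonormal coordinates, the fold applies the absolute value to one coordinate. It is thus a plain layer of constant $1$.

The final configuration is congruent to $(y_i,\theta e_i)_i$. An affine map of norm at most $1$ sends it to $(y_i)_i$. The total size is polynomial in $d$, $q$ and $1/\varepsilon$. ∎
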